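# EXACTNESS OF THE SHORTFALL ASPIRATION LEVEL CRITERION FOR AFFINE PROSPECTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The shortfall aspiration level criterion is a tractable substitute for the probability of attaining a target. Chen showed that the substitution loses nothing when the prospects are normally distributed. We find all distributions with this property, for prospects that are affine in an integrable, full-dimensional random vector of dimension at least two.

The substitute is exact on every feasible set of such prospects if and only if the vector is *pseudo-isotropic*, that is, all its centered linear forms have the same distribution up to scale. It suffices to test feasible sets that are line segments. With finite covariance the vector must be elliptical, and if two of its components are also independent, it must be normal.

The proof rests on a one-dimensional inequality that requires no density. It shows that the relation between quantiles and conditional-value-at-risk (CVaR), taken on both tails, determines a distribution up to location and scale. It also gives a dimension-free bound on the departure from pseudo-isotropy, in terms of the largest loss of success probability over arbitrary, possibly nonconvex, feasible sets. For bounded uncertainties the bound is linear, and this order is optimal. As an application, a convex body in dimension at least two is an ellipsoid if all its Ulam floating bodies are convex floating bodies.

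## 1. INTRODUCTION

Many decisions under uncertainty are judged by whether a target is met. The probability of meeting it is hard to optimize, so a tractable criterion is often optimized in its place. The substitute may underestimate the success probability and still select the right decision. This paper asks when it always does so.

**Notations** Random quantities carry a tilde, vectors are bold, a prime on a vector denotes transposition, and $x^+=\max\{x,0\}$. We call a random variable *centered* if it is integrable, has zero mean and is not constant.

### 1.1 Agreement of Decision Criteria

A prospect $\tilde v$ is a cost minus a target. We call it *admissible* if $\mathrm E(\tilde v)<0$ and $\mathrm P(\tilde v>0)>0$. On such prospects, Chen [3] (see also Chen and Sim [4]) compares the aspiration level criterion with the shortfall aspiration level criterion,

$$ALC(\tilde v)=\mathrm P(\tilde v\le 0),\qquad SALC(\tilde v)=1-\inf_{r>0}\mathrm E\big((\tilde v/r+1)^+\big).$$

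The quantity $1-SALC$ is now studied as the buffered probability of exceedance; see Mafusalov and Uryasev [11].

Theorem 1(d) of [3] states that a maximizer of $SALC$ maximizes $ALC$ when all feasible prospects are normal. Its argument uses only that the prospects form one location-scale family, a familiar feature of elliptical models; see Embrechts et al. [6]. Random vectors whose linear forms agree in law up to scale were studied by Eaton [5], Misiewicz [12] and Koldobsky [8].

To our knowledge, no converse has been proved. Chamberlain [2] characterized elliptical distributions, in the presence of a riskless asset, by requiring that mean and variance determine the whole law of a portfolio. Our hypothesis concerns only the optimizers of two criteria, both of which adapt to the shape of each prospect.

### 1.2 Retuning a Safeguarding Constraint

A CVaR constraint is a conservative convex approximation of a probabilistic constraint; see Nemirovski and Shapiro [14]. One may try to remove the conservatism by changing the risk level. For a single random variable, the required change is measured by the probability equivalent level (PELVE) of Li and Wang [10].

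Assa, Lin and Wang [1] asked whether the PELVE curve determines a distribution up to location and scale. They showed that it does not, even when the curve is constant. This closes the obvious route to a converse. We show that uniqueness is restored, for every integrable distribution and in a stable way, when the curves of both tails are given.

### 1.3 Purpose of the Paper

Our aims are the following.

- To bound the distance between two distributions by the discrepancy between their curves (Theorem 2).
- To characterize the uncertainties for which the shortfall criterion is exact on affine prospects, and those for which retuning makes CVaR constraints exact (Theorem 5).
- To show that a small loss of success probability on all feasible sets forces the linear forms to have nearly the same shape (Theorem 6).

## 2. FAILURE CURVE AND IDENTIFICATION OF THE DISTRIBUTION

### 2.1 Failure Curve

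For a centered $\tilde a$, let

$$Q_a(u)=\inf\{t:\mathrm P(\tilde a>t)\le u\},\qquad T_a(u)=\int_0^uQ_a,\qquad C_a(\gamma)=\frac{T_a(\gamma)}{\gamma}=CVaR_{1-\gamma}(\tilde a).$$

We use the following standard facts, valid for $u,\gamma\in(0,1)$; see [15] and [18, Chapter 6].

$$Q_a(u)>t\iff u<\mathrm P(\tilde a>t),\tag{2.1}$$

$$T_a(u)=\min_t\{ut+\mathrm E((\tilde a-t)^+)\},\qquad \mathrm E((\tilde a-t)^+)=\max_{0\le u\le1}\{T_a(u)-ut\},\tag{2.2}$$

$$C_a(\gamma)=\max\{\mathrm E(\tilde\zeta\tilde a):0\le\tilde\zeta\le1/\gamma,\ \mathrm E(\tilde\zeta)=1\}.\tag{2.3}$$

Every maximizer in (2.3) equals $1/\gamma$ on $\{\tilde a>Q_a(\gamma)\}$ and zero on $\{\tilde a<Q_a(\gamma)\}$.

The function $T_a$ is continuous and concave on $[0,1]$, zero at the endpoints and positive in between. Moreover, $T_{-a}(u)=T_a(1-u)$.

Let $m_a=\mathrm P(\tilde a=\operatorname{ess\,sup}\tilde a)<1$. The function $C_a$ is continuous and equals $\operatorname{ess\,sup}\tilde a$ on $(0,m_a]$. On $(m_a,1]$ it decreases strictly from this value to zero.

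**Definition 1.** The *failure curve* of $\tilde a$ is

$$\varphi_a(\gamma)=\mathrm P\big(\tilde a>C_a(\gamma)\big),\qquad\gamma\in(0,1].$$

The curve is nondecreasing, left-continuous and unchanged by positive scaling of $\tilde a$. It is zero on $(0,m_a]$ and at least $m_a$ on $(m_a,1]$. Since $Q_a\le C_a$, we also have $\varphi_a(\gamma)\le\gamma$. When $Q_a$ is continuous and strictly decreasing, $\gamma/\varphi_a(\gamma)$ is the dual PELVE of [1].

The prospect $\tilde a-t$ is admissible exactly when $t=C_a(\gamma)$ for some $\gamma\in(m_a,1)$, and this $\gamma$ is unique. By Theorem 1(c) of [3], $SALC(\tilde v)=\sup\{1-\gamma:CVaR_{1-\gamma}(\tilde v)\le0\}$. Hence

$$SALC\big(\tilde a-C_a(\gamma)\big)=1-\gamma,\qquad ALC\big(\tilde a-C_a(\gamma)\big)=1-\varphi_a(\gamma).\tag{2.4}$$

### 2.2 Comparison of Two Distributions

**Definition 2.** For centered $\tilde a$ and $\tilde b$, let

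$$d(a,b)=\sup_t\big|\mathrm E((\tilde a-t)^+)-\mathrm E((\tilde b-t)^+)\big|,\qquad \Delta(a,b)=\int_{\max\{m_a,m_b\}}^1|\varphi_a-\varphi_b|\,|C_b'|\,d\gamma .$$

For $\epsilon\in[0,1]$, we call $\tilde a$ and $\tilde b$ *$\epsilon$-close* if $|\varphi_a-\varphi_b|\le\epsilon$ on $(\max\{m_a,m_b\},1)$, and the same holds for $-\tilde a$ and $-\tilde b$.

The distance $d$ is the usual stop-loss distance, which vanishes only for equal distributions. By (2.2), $d(a,b)=\max|T_a-T_b|$.

We first write each positive quantile of $\tilde a$ as a tail mean, and evaluate the corresponding tail mean of $\tilde b$.

**Lemma 1.** Let $p=\mathrm P(\tilde a>0)$. There is a nondecreasing function $g$ on $(0,p)$ with

$$u\le g(u)<1,\qquad Q_a(u)=C_a(g(u)),$$

such that the function $q$, equal to $C_b\circ g$ on $(0,p)$ and to zero on $[p,1)$, satisfies $\int_0^1|q-Q_b^+|=\Delta(a,b)$.

**Proof :** Let $\psi=\varphi_b$ on $(0,m_a]$ and $\psi=\varphi_a$ on $(m_a,1]$. The first piece is at most $m_a$ and the second is at least $m_a$. Thus $\psi$ is nondecreasing and left-continuous, with $\psi(\gamma)\le\gamma$ and $\psi(1)=p$. For $u<p$, put

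$$g(u)=\max\{\gamma:\psi(\gamma)\le u\}.$$

Then $u\le g(u)<1$, and $g(u)<\gamma$ holds exactly when $u<\psi(\gamma)$.

If $u<m_a$, then $g(u)\le m_a$, so both $Q_a(u)$ and $C_a(g(u))$ equal $\operatorname{ess\,sup}\tilde a$. If $u\ge m_a$, we may replace $\psi$ by $\varphi_a$ in the definition of $g(u)$. By (2.1), $g(u)$ is then the largest $\gamma$ with $C_a(\gamma)\ge Q_a(u)$, and continuity gives equality.

Now let $t=C_b(\gamma)$ with $\gamma\in(m_b,1)$. Then

$$\{q>t\}=(0,\psi(\gamma)),\qquad\{Q_b>t\}=(0,\varphi_b(\gamma)).$$

Both sets are empty for $t\ge\operatorname{ess\,sup}\tilde b$. Integrating the length of their symmetric difference over $t>0$ gives

$$\int_0^1|q-Q_b^+|=\int_{m_b}^1|\psi-\varphi_b|\,|C_b'|\,d\gamma=\Delta(a,b).\qquad\blacksquare$$

We fix the scale by $C_a(1/2)$, the mean absolute deviation of $\tilde a$ about its median.

**Theorem 2.** Let $\tilde a$ and $\tilde b$ be centered, with $C_a(1/2)=C_b(1/2)$.

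(a) We have
$$d(a,b)\le2\Delta(a,b)+2\Delta(-a,-b).$$

(b) If $\tilde a$ and $\tilde b$ are $\epsilon$-close, then
$$d(a,b)\le2\int_0^\epsilon\big(C_b(\gamma)+C_{-b}(\gamma)\big)\,d\gamma .$$

(c) If they are $0$-close, they have the same distribution. In particular, $\varphi_a$ and $\varphi_{-a}$ determine the law of $\tilde a$ up to positive scaling.

The proof divides by a positive supersolution, as in the generalized maximum principle [16]. The point is to apply this device to the derivative of a ratio of integrated quantile functions, for which an explicit supersolution exists.

**Proof :** (a) Let $\Delta=\Delta(a,b)+\Delta(-a,-b)$, which we may assume finite. Write $Q=Q_a$ and $T=T_a$. Relations involving quantiles or derivatives are understood almost everywhere.

*Step 1: an approximation of $T_b$.* Lemma 1 gives $g,q$ for the pair $(\tilde a,\tilde b)$ and $\bar g,\bar q$ for the pair $(-\tilde a,-\tilde b)$. Let

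$$I_+=(0,\mathrm P(\tilde a>0)),\qquad I_-=(\mathrm P(\tilde a\ge0),1).$$

Define $G(u)=g(u)$ on $I_+$ and $G(u)=1-\bar g(1-u)$ on $I_-$. Then

$$G\ge u,\quad Q=\frac{T(G)}{G}\quad\text{on }I_+;\qquad\quad G\le u,\quad Q=-\frac{T(G)}{1-G}\quad\text{on }I_-.\tag{2.5}$$

Put

$$V(u)=T_b(1/2)+\int_{1/2}^u\big(q(s)-\bar q(1-s)\big)\,ds.$$

Since $Q_b(s)=Q_b^+(s)-Q_{-b}^+(1-s)$, Lemma 1 yields

$$|V-T_b|\le\Delta\quad\text{on }[0,1].\tag{2.6}$$

By (2.5), $V'=Q\,T_b(G)/T(G)$ on $I_+\cup I_-$. Elsewhere $V'=Q=0$.

*Step 2: two equations with the same positive kernel.* On $(0,1)$, define

$$R=\frac VT,\qquad B(u)=\frac{2u-1}{T(u)}.$$

Both are locally Lipschitz. For such a function $F$ and for $u\in I_+\cup I_-$, let

$$(\mathcal KF)(u)=\frac{Q(u)}{T(u)}\big(F(G(u))-F(u)\big),\qquad k(u)=\frac{|Q(u)|}{T(u)\,T(G(u))}.$$

The signs in (2.5) show that $\mathcal KF$ is $|Q|/T$ times the integral of $F'$ over the unoriented interval between $u$ and $G(u)$. They also show that $Tk$ equals $1/G$ on $I_+$ and $1/(1-G)$ on $I_-$. Consequently,

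$$k\ge1/T,\qquad Q\,B(G)=2-Tk .$$

We have $R'=(V'-QR)/T$ and $B'=(2-QB)/T$. The first identity gives

$$R'-\mathcal KR=\frac{Q}{T\,T(G)}\big(T_b(G)-V(G)\big).$$

Therefore, on $I_+\cup I_-$,

$$|R'-\mathcal KR|\le\Delta k,\qquad B'-\mathcal KB=k.\tag{2.7}$$

*Step 3: the endpoints.* Observe that

$$T^2B'=(T-uQ)+\big(T+(1-u)Q\big).$$

By concavity of $T$, both terms are nonnegative, and one of them is at least $T$. Thus $B'\ge1/T$, and $|R'|/B'$ is bounded on compact subsets of $(0,1)$.

On $I_+$ we also have $T^2B'\ge(1-u)Q$. Since $T^2R'=V'T-QV$, it follows that

$$\frac{|R'(u)|}{B'(u)}\le\frac1{1-u}\left(|V(u)|+T_b(G(u))\frac{T(u)}{T(G(u))}\right).$$

We claim that the second summand tends to zero as $u\downarrow0$. If $G(u)$ decreases to a positive limit, this holds because $T(u)\to0$. If $G(u)\to0$, then $T_b(G)\to0$, while concavity gives $T(u)/T(G)\le1/(1-G)$.

By (2.6), $|V(0)|\le\Delta$. So the essential upper limit of $|R'|/B'$ at $0$ is at most $\Delta$. The same holds at $1$, using $T^2B'\ge u|Q|$ and $T(u)/T(G)\le1/G$ on $I_-$. In particular,

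$$M=\operatorname{ess\,sup}\,|R'|/B'<\infty.$$

*Step 4: the maximum principle.* Suppose $M>\Delta$. By Step 3, $|R'|/B'\le(M+\Delta)/2$ outside some compact interval $J\subset(0,1)$. On $J\cap(I_+\cup I_-)$, relations (2.7) give

$$|R'|\le M\,\mathcal KB+\Delta k=MB'-(M-\Delta)k .$$

On this set $k/B'$ is bounded below by a positive constant. On the rest of $J$ we have $R'=0$. Hence $\operatorname{ess\,sup}|R'|/B'<M$, a contradiction.

Thus $|R'|\le\Delta B'$. As $R(1/2)=1$ and $B(1/2)=0$, integration gives $|R-1|\le\Delta|B|$, so $|V-T|\le\Delta$. Together with (2.6), this proves (a).

(b) In the integral defining $\Delta(a,b)$, we have $|\varphi_a-\varphi_b|\le\min\{\epsilon,\gamma\}$. Since $C_b(1)=0$, Fubini's theorem gives

$$\Delta(a,b)\le\int_0^1\min\{\epsilon,\gamma\}\,|C_b'(\gamma)|\,d\gamma=\int_0^\epsilon C_b(\gamma)\,d\gamma .$$

The same applies to $\Delta(-a,-b)$.

(c) Take $\epsilon=0$ in (b). ■

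**Remark :** The examples of [1] show that the curve of one tail would not suffice in (c).

## 3. EXACTNESS OF THE GOAL DRIVEN MODEL

### 3.1 Assumption on the Uncertainties

**Assumption 1.** The vector $\tilde{\boldsymbol z}$ takes values in $\Re^N$ with $N\ge2$. It is integrable, has zero mean, and is not concentrated on a hyperplane.

The zero mean is only a normalization. A *linear form* is a variable $\boldsymbol y'\tilde{\boldsymbol z}$ with $\boldsymbol y\ne\boldsymbol 0$, so every linear form is centered. Let $\mathcal A$ be the set of all admissible prospects $y^0+\boldsymbol y'\tilde{\boldsymbol z}$. The coefficients may have either sign.

**Definition 3.** The vector $\tilde{\boldsymbol z}$ is *exact on segments* if, whenever $SALC$ has a unique maximizer on a closed line segment in $\mathcal A$, this maximizer also maximizes $ALC$ on the segment.

A segment describes the division of one unit between two activities, with no recourse. It is thus among the simplest instances of the goal driven model (2.11) of [3]. The uniqueness requirement makes tie-breaking irrelevant.

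### 3.2 Reduction to a Common Failure Curve

We shall pass from one linear form to another along many short segments, each nearly tangent to a level set of $SALC$. This follows Samuelson's construction of indifference curves from revealed preference [17]. The level sets may have corners, which the next lemma controls.

Let $\tilde a$ and $\tilde b$ be linearly independent linear forms, and put

$$\tilde a_s=(1-s)\tilde a+s\tilde b,\qquad f(\alpha,s)=C_{a_s}(\alpha).$$

By (2.3), $f$ is convex in $s$, with Lipschitz constant at most $\mathrm E|\tilde b-\tilde a|/\alpha$. It is therefore jointly continuous.

**Lemma 3.** For a compact interval $J\subset(0,1)$ and $h>0$, let

$$\omega_h(s)=\max_{\alpha\in J}\left(\frac{f(\alpha,s+2h)-f(\alpha,s+h)}h-\frac{f(\alpha,s-h)-f(\alpha,s-2h)}h\right).$$

Then $\int_0^1\omega_h\to0$ as $h\downarrow0$.

We defer the proof to the Appendix.

**Proposition 4.** Under Assumption 1, if $\tilde{\boldsymbol z}$ is exact on segments, then all its linear forms have the same failure curve.

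**Proof :** The inequality $m_a\ge\gamma$ is equivalent to $C_a(\gamma/2)=C_a(\gamma)$, which is a closed condition on the coefficients of $\tilde a$. Hence $m_a$ is upper semicontinuous on the unit sphere and attains a maximum $m<1$.

Fix linearly independent forms $\tilde a,\tilde b$ and levels $m<\gamma<\bar\gamma<1$. Let $J=[\gamma,\bar\gamma]$. We first show that

$$\varphi_a(\gamma)\le\varphi_b(\bar\gamma).\tag{3.1}$$

Since $\gamma>m$, the number

$$\kappa=\gamma\min_{0\le s\le1}\big(f(\gamma/2,s)-f(\gamma,s)\big)$$

is positive. By (2.2), the function $r\mapsto f(1/r,s)$ is concave. Comparing its slopes on $[1/\beta,1/\alpha]$ and $[1/\gamma,2/\gamma]$ gives

$$f(\alpha,s)-f(\beta,s)\ge\kappa(\beta-\alpha)\qquad\text{for }\alpha<\beta\text{ in }J,\ s\in[0,1].\tag{3.2}$$

Let $h=1/n$, $s_j=jh$ and $e_j=h^2+\int_{s_j}^{s_{j+1}}\omega_h$. By Lemma 3, we can choose $n$ so that

$$\sum_{j<n}e_j\le\kappa(\bar\gamma-\gamma).$$

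Starting from $\gamma_0=\gamma$, we construct levels with $\gamma_j<\gamma_{j+1}\le\gamma_j+e_j/\kappa$. The choice of $n$ keeps all these numbers in $J$. Write $t_j=f(\gamma_j,s_j)$.

Given $\gamma_j$, take a subgradient $\ell$ of $f(\gamma_j,\cdot)$ at $s_j$, and let $t=t_j+\ell h-h^2$. For every $s\in[s_j,s_{j+1}]$, convexity gives

$$0\le f(\gamma_j,s_{j+1})-t_j-\ell h\le h\,\omega_h(s).$$

Averaging over $s$, we obtain $0<f(\gamma_j,s_{j+1})-t\le e_j$. By (3.2) and continuity, $t=f(\gamma_{j+1},s_{j+1})$ for some $\gamma_{j+1}\in(\gamma_j,\gamma_j+e_j/\kappa]$. This defines $\gamma_{j+1}$, and $t_{j+1}=t$.

Consider the segment from $\tilde a_{s_j}-t_j$ to $\tilde a_{s_{j+1}}-t_{j+1}$. Its first endpoint is admissible because $\gamma_j>m$. Every other point $\tilde a_s-\tau$ of the segment satisfies $0<\tau<f(\gamma_j,s)$. Such a point is admissible and has $SALC<1-\gamma_j$. So the first endpoint is the unique maximizer of $SALC$, and exactness together with (2.4) gives

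$$\varphi_{a_{s_j}}(\gamma_j)\le\varphi_{a_{s_{j+1}}}(\gamma_{j+1}).$$

These $n$ inequalities prove (3.1).

Let $\gamma\uparrow\bar\gamma$, use left-continuity, and exchange $\tilde a$ and $\tilde b$. This gives $\varphi_a=\varphi_b$ on $(m,1)$. Two linearly dependent forms can both be compared with a third, as $N\ge2$. Hence all failure curves agree on $(m,1)$, and at $1$ by left-continuity.

Finally, suppose $m>0$. A form attaining the maximum $m$ shows that the common curve is at least $m$ on $(m,1)$. By (2.1), every form then satisfies $Q_a(u)>C_a(\gamma)$ for $u<m<\gamma<1$. Letting $\gamma\downarrow m$, we see that $Q_a$ is at least its own average $C_a(m)$ throughout $(0,m)$. It is therefore constant there. Thus $m_a=m$, and all failure curves vanish on $(0,m]$. ■

### 3.3 Characterization of Exactness

**Definition 4.** The vector $\tilde{\boldsymbol z}$ is *pseudo-isotropic* if there is a random variable $\tilde\xi$ such that every linear form $\boldsymbol y'\tilde{\boldsymbol z}$ has the law of $c(\boldsymbol y)\tilde\xi$ for some $c(\boldsymbol y)>0$.

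Under Assumption 1, $c(\boldsymbol y)=\mathrm E|\boldsymbol y'\tilde{\boldsymbol z}|/\mathrm E|\tilde\xi|$ is then a norm, and $\tilde\xi$ is symmetric.

**Theorem 5.** Under Assumption 1, the following statements are equivalent.

(a) The vector $\tilde{\boldsymbol z}$ is exact on segments.

(b) On every subset of $\mathcal A$, every maximizer of $SALC$ maximizes $ALC$.

(c) For every $\gamma\in(0,1)$ there is an $\epsilon\in(0,1)$ such that, for all $(y^0,\boldsymbol y)$,
$$CVaR_{1-\gamma}(y^0+\boldsymbol y'\tilde{\boldsymbol z})\le0\iff\mathrm P(y^0+\boldsymbol y'\tilde{\boldsymbol z}\le0)\ge1-\epsilon .$$

(d) The vector $\tilde{\boldsymbol z}$ is pseudo-isotropic.

**Proof :** Proposition 4 applies to every form and to its negative, so (a) implies (d) by Theorem 2(c). Under (d), all forms share one nondecreasing failure curve, and (b) follows from (2.4). Clearly (b) implies (a).

Statement (c) says that $C_a(\gamma)=Q_a(\epsilon)$ for all forms $\tilde a$, with $\epsilon$ depending only on $\gamma$. Assume it, and let $\max\{\gamma,m_b\}<\bar\gamma<1$. Then $C_b(\bar\gamma)<C_b(\gamma)=Q_b(\epsilon)$, so (2.1) gives

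$$\varphi_a(\gamma)\le\epsilon<\varphi_b(\bar\gamma).$$

By (2.4), a strictly larger $SALC$ entails a larger $ALC$. This proves (a).

Assume (d), and let $\boldsymbol x$ be in the support of $\tilde{\boldsymbol z}$. Each number $\boldsymbol y'\boldsymbol x/c(\boldsymbol y)$ is in the support of $\tilde\xi$. As $\boldsymbol y$ ranges over the connected set $\Re^N\setminus\{\boldsymbol 0\}$, these numbers fill an interval symmetric about zero. The union of these intervals over $\boldsymbol x$ is dense in the support of $\tilde\xi$, so that support is an interval. Hence $Q_\xi$ is continuous and attains its average $C_\xi(\gamma)$ at some $\epsilon\in(0,\gamma)$. This proves (c). ■

**Remark :** The implications from (d) are the usual location-scale argument. The new content is that each of (a), (b) and (c) forces (d). The condition $N\ge2$ is needed, since every centered distribution is exact on segments when $N=1$.

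## 4. REGRET OF THE GOAL DRIVEN MODEL

### 4.1 Dimension-Free Bounds

**Definition 5.** The *regret* of $\tilde{\boldsymbol z}$ is

$$\rho=\sup\Big\{\big(ALC(\tilde w)-ALC(\tilde v)\big)^+:\ \tilde v,\tilde w\in\mathcal A,\ SALC(\tilde v)>SALC(\tilde w)\Big\}.$$

Thus $\rho$ is the worst loss of success probability incurred by a unique maximizer of $SALC$, over all feasible sets in $\mathcal A$. These sets need not be convex.

**Theorem 6.** Under Assumption 1, any two linear forms with $C_a(1/2)=C_b(1/2)$ satisfy

$$d(a,b)\le2\int_0^\rho\big(C_b(\gamma)+C_{-b}(\gamma)\big)\,d\gamma .$$

In particular, the following bounds hold.

(a) If $\tilde b$ takes values in an interval of length $L$, then $d(a,b)\le2L\rho$.

(b) If $\tilde b$ has standard deviation $\sigma$, then $d(a,b)\le8\sigma\sqrt\rho$.

(c) Suppose $\tilde b$ has finite forward and backward deviations $\sigma_+$ and $\sigma_-$, so that $\ln\mathrm E(e^{\pm\theta\tilde b})\le\theta^2\sigma_\pm^2/2$ for all $\theta\ge0$. If $\rho>0$, then
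$$d(a,b)\le2(\sigma_++\sigma_-)\,\rho\sqrt{2\ln(e/\rho)} .$$

**Proof :** For $\max\{m_a,m_b\}<\gamma<\bar\gamma<1$, equation (2.4) gives $\varphi_a(\gamma)-\varphi_b(\bar\gamma)\le\rho$. Let $\gamma\uparrow\bar\gamma$, exchange the two forms, and repeat the argument for their negatives. This shows that $\tilde a$ and $\tilde b$ are $\rho$-close, so Theorem 2(b) applies.

For the particular cases, Theorem 5(a), (c) and (d) of [3] give, respectively,

$$C_b(\gamma)+C_{-b}(\gamma)\le L,\qquad C_{\pm b}(\gamma)\le\sigma/\sqrt\gamma,\qquad C_{\pm b}(\gamma)\le\sigma_\pm\sqrt{-2\ln\gamma}.$$

Integrate these bounds, using Jensen's inequality for the last one. ■

**Remark :** Read in reverse, the theorem gives lower bounds on the regret. For instance, a single asymmetric linear form with variance $\sigma^2$ forces $\rho\ge d(-b,b)^2/(64\sigma^2)$.

### 4.2 Example: A Perturbation of the Center

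Let $\tilde{\boldsymbol u}$ consist of the first two coordinates of a uniform point on the unit sphere of $\Re^3$. Its projection on any unit vector is uniform on $[-1,1]$. For $0<\delta\le1/5$, let $\tilde{\boldsymbol z}$ equal $\tilde{\boldsymbol u}$ with probability $1-\delta$, and each of $(\pm1/2,0)$ with probability $\delta/2$.

Let $\tilde a,\tilde b$ be projections of $\tilde{\boldsymbol z}$ on unit vectors. On $(0,1/5)$ both quantile functions equal $1-2u/(1-\delta)$, so both failure curves equal $\gamma/2$ there.

We also have $d(a,b)\le\delta/4$, and hence $|C_a-C_b|\le5\delta/4$ on $[1/5,1]$. The uniform part has density at most $1/2$, and the atoms put mass at most $\delta/2$ on the positive axis. Therefore

$$\rho\le\sup_{a,b,\gamma}|\varphi_a(\gamma)-\varphi_b(\gamma)|\le5\delta/8+\delta/2\le2\delta .$$

On the other hand, $\tilde z_1$ and $\tilde z_2/(1-\delta)$ both have mean absolute deviation $1/2$. Their expected excesses over $1/2$ are $(1-\delta)/16$ and $(1+\delta)^2/16$. Their distance is thus at least $3\delta/16\ge3\rho/32$. Letting $\delta\downarrow0$ shows that the linear order in Theorem 6(a) is optimal.

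In this example $ALC=(1+SALC)/2$ whenever $SALC>4/5$, although $\tilde{\boldsymbol z}$ is not pseudo-isotropic. Theorem 5 therefore fails if only highly reliable prospects are tested.

### 4.3 Example: A Perturbation of the Tails

Let $0<\epsilon<1/4$ and $r=\epsilon^{-1/2}$. Let $\tilde a$ be symmetric, with $|\tilde a|=1$ with probability $1-\epsilon$ and $|\tilde a|=r$ otherwise. Obtain a symmetric $\tilde b$ by replacing the magnitude $r$ with $r/2$ or $3r/2$, each equally likely. The mean absolute deviations agree, and both variances are at most $9/4$.

On $[\epsilon/2,1-\epsilon/2]$ we have $C_a=C_b$, so the failure curves differ by at most $\epsilon/2$. Below this interval both curves are at most $\epsilon/2$, and above it both equal $1/2$. Hence the variables are $\epsilon$-close, while

$$d(a,b)\ge\mathrm E((\tilde b-r)^+)=\sqrt\epsilon/8.$$

So the order $\sqrt\epsilon$ that Theorem 2(b) gives under a variance bound is optimal for pairs of random variables. This does not establish optimality in Theorem 6(b), whose hypothesis involves all linear forms of a vector.

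## 5. APPLICATIONS

### 5.1 Finite Covariance and Independent Uncertainties

**Corollary 7.** Let Assumption 1 hold, and call $\tilde{\boldsymbol z}$ *exact* if it satisfies the statements of Theorem 5.

(a) If $\tilde{\boldsymbol z}$ has finite covariance, it is exact if and only if it is elliptical.

(b) If two components of $\tilde{\boldsymbol z}$ are independent, it is exact if and only if it is symmetric $\alpha$-stable for some $\alpha\in(1,2]$.

(c) If both hypotheses hold, it is exact if and only if it is normal.

**Proof :** The listed distributions are pseudo-isotropic. Conversely, take $c$ and $\tilde\xi$ from Definition 4.

If the covariance $\boldsymbol\Sigma$ is finite, then $c(\boldsymbol y)^2\,\mathrm E(\tilde\xi^2)=\boldsymbol y'\boldsymbol\Sigma\boldsymbol y$. The characteristic function of $\tilde{\boldsymbol z}$ therefore depends only on $\boldsymbol y'\boldsymbol\Sigma\boldsymbol y$, which proves (a).

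Two independent components are, after scaling, independent copies of $\tilde\xi$. Every nonzero linear combination of these copies has the law of a multiple of $\tilde\xi$. Thus $\tilde\xi$ is symmetric stable, and its index exceeds one by integrability. The characteristic function of $\tilde{\boldsymbol z}$ is then $\exp(-\lambda\,c(\boldsymbol y)^\alpha)$ for some $\lambda>0$, which proves (b). Finite variance forces $\alpha=2$, which proves (c). ■

**Remark :** The uncertainty model of [3] has finite covariance and $I$ independent components. For $I\ge2$, the normality in Theorem 1(d) of [3] is therefore necessary as well as sufficient for exactness on all affine problems. Without a variance there are exact vectors that are not elliptical, such as those with independent symmetric stable components of a common index $\alpha\in(1,2)$.

### 5.2 Depth Regions and Floating Bodies

The two criteria generate two families of uncertainty sets,

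$$Z_\gamma=\{\mathrm E(\tilde\zeta\tilde{\boldsymbol z}):0\le\tilde\zeta\le1/\gamma,\ \mathrm E(\tilde\zeta)=1\},$$

$$D_\epsilon=\{\boldsymbol x:\mathrm P(\boldsymbol w'\tilde{\boldsymbol z}\ge\boldsymbol w'\boldsymbol x)\ge\epsilon\ \text{ for all }\boldsymbol w\ne\boldsymbol 0\}.$$

These are the zonoid regions of Koshevoy and Mosler [9] and the halfspace depth regions. For the uniform distribution on a convex body, they are its Ulam floating bodies [7] and its convex floating bodies [13].

Huang, Slomka and Werner [7] enclose each Ulam floating body between two convex floating bodies. We determine when each one is itself a convex floating body. Our hypothesis involves all levels, unlike the single-level homothety problems discussed by Stancu [19], but it assumes no homothety or symmetry.

**Corollary 8.** Let Assumption 1 hold. Suppose $\tilde{\boldsymbol z}$ has a density that is positive on the interior of a convex set $K$ and zero outside $K$. Then every $Z_\gamma$ with $\gamma\in(0,1)$ equals some $D_\epsilon$ if and only if $\tilde{\boldsymbol z}$ is pseudo-isotropic. In particular, ellipsoids are the only convex bodies in $\Re^N$, $N\ge2$, all of whose Ulam floating bodies are convex floating bodies.

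**Proof :** By (2.3), the support function of $Z_\gamma$ is $\boldsymbol w\mapsto CVaR_{1-\gamma}(\boldsymbol w'\tilde{\boldsymbol z})$. Sufficiency thus follows from Theorem 5(c).

Conversely, let $Z_\gamma=D_\epsilon$ and $\tilde a=\boldsymbol y'\tilde{\boldsymbol z}$. Put $H=\{\tilde a\ge Q_a(\gamma)\}$ and $\boldsymbol x=\mathrm E(\tilde{\boldsymbol z}\mid H)$. Then $\boldsymbol x$ is interior to $K$. Since $\boldsymbol y'\boldsymbol x=C_a(\gamma)$, it lies on the boundary of $Z_\gamma=D_\epsilon$. Halfspace probabilities are continuous, so some unit vector $\boldsymbol w$ satisfies

$$\mathrm P(\boldsymbol w'\tilde{\boldsymbol z}\ge\boldsymbol w'\boldsymbol x)=\epsilon.$$

As the density is positive near $\boldsymbol x$, no point $\boldsymbol x_1$ with $\boldsymbol w'\boldsymbol x_1>\boldsymbol w'\boldsymbol x$ belongs to $D_\epsilon$. Hence $\mathbf 1_H/\gamma$ is a maximizer in (2.3) for $\boldsymbol w'\tilde{\boldsymbol z}$ as well. So $H$ coincides almost surely with an upper level set of $\boldsymbol w'\tilde{\boldsymbol z}$.

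Both bounding hyperplanes meet the interior of $K$, which forces $\boldsymbol w$ to be a positive multiple of $\boldsymbol y$. Thus $\varphi_a(\gamma)=\epsilon$ for every linear form, and Theorem 2(c) gives pseudo-isotropy.

For a convex body, place the centroid at the origin. By Corollary 7(a), its uniform distribution is pseudo-isotropic exactly when it is elliptical, that is, when the body is an ellipsoid. ■

## 6. CONCLUSION

### 6.1 Summary of Results

- **Identification:** The failure curves of the two tails determine any centered distribution up to scale, with an explicit error bound.
- **Exactness:** Under Assumption 1, the shortfall criterion maximizes the success probability on all sets of admissible affine prospects precisely for pseudo-isotropic uncertainties. Every other distribution gives a strictly suboptimal decision in some problem with two activities.
- **Regret:** The worst loss over arbitrary feasible sets controls the distance between normalized linear forms, with constants that do not depend on the dimension.

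### 6.2 Future Studies

The following questions are left open.

- Theorem 5 needs only segments, but Theorem 6 uses two-point feasible sets. Is there a comparable bound for the regret over convex sets alone?
- Is the square root in Theorem 6(b) optimal for random vectors?
- Which distributions are exact when the coefficients are restricted to $\boldsymbol y\ge\boldsymbol 0$? Only one tail of each form is then tested, so Theorem 2 does not apply.

## APPENDIX

### A.1 Proof of Lemma 3

Let $\mu$ be the law of $(\tilde a,\tilde b)$ in the plane. Call a line *exceptional* if the restriction of $\mu$ to it is nonzero and is not a single atom. Such a line either contains two atoms of $\mu$, or has positive mass under the nonatomic part of $\mu$. There are countably many atoms, and distinct lines share at most one point. Hence there are only countably many exceptional lines. For all $s$ outside a countable set $E$, none of them has normal $(1-s,s)$.

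Fix $s\notin E$ and $\alpha\in J$. The subgradients of $f(\alpha,\cdot)$ at $s$ are the numbers $\mathrm E(\tilde\zeta(\tilde b-\tilde a))$, where $\tilde\zeta$ is a maximizer in (2.3) for $\tilde a_s$; see [18, Chapter 6]. Any two maximizers agree outside the event $\{\tilde a_s=Q_{a_s}(\alpha)\}$ and have the same integral over it. Since $s\notin E$, either this event is null or $\tilde b-\tilde a$ is almost surely constant on it. The subgradient is therefore unique, and $f(\alpha,\cdot)$ is differentiable at $s$.

By convexity, the difference of slopes in the definition of $\omega_h(s)$ then decreases to zero as $h\downarrow0$, for every $\alpha\in J$. It is continuous in $\alpha$, so Dini's theorem gives $\omega_h(s)\to0$. Finally,

$$0\le\omega_h\le\frac{2\,\mathrm E|\tilde b-\tilde a|}{\min J},$$

and dominated convergence completes the proof. ■
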